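# Sharp bounds on the average treatment effect with unobserved confounding: a critical Γ for root-n estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rosenbaum's sensitivity model, unobserved confounders change the odds of treatment by at most a factor $\Gamma$. Yadlowsky et al. estimate bounds on the average treatment effect at the root-$n$ rate by treating the two potential outcomes separately, and leave their joint treatment open. We determine how well the sharp, joint bound can be estimated, and find a phase transition in $\Gamma$. Suppose the conditional outcome densities vary by at most a factor $R$ and the nuisance functions are $s$-smooth in $d$ covariates. The critical value is $\{(R+1)/(R-3)\}^2$, or infinity if $R\le3$. Below it, root-$n$ estimation is possible exactly when $s\ge d/2$. At it, the condition is $s\ge d$. Above it, no finite smoothness suffices. One cross-fitted estimator attains the minimax exponent in all three regimes. Under the usual $o_P(n^{-1/4})$ nuisance rates it is efficient below the critical value, and for every $\Gamma$ when the outcome densities are also log-concave. For binary outcomes, root-$n$ estimation fails for every $\Gamma>1$, and the exact minimax rate is $n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}$.

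## 1 Introduction

Consider an observational study with covariates $X$, a treatment $Z\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. We observe $n$ independent copies of $(X,Z,Y)$, where $Y=Y(Z)$, and want to learn the average treatment effect (ATE) $\tau=E[Y(1)-Y(0)]$. Treatment may depend on an unobserved variable $U$, whose influence is limited as in Rosenbaum [16].

**Definition 1.** A law of $(X,U,Z,Y(0),Y(1))$ satisfies the *$\Gamma$-selection bias condition* if $\{Y(0),Y(1)\}\perp Z\mid X,U$ and, for almost all $x,u,u'$,
$$\frac{P(Z=1\mid x,u)}{P(Z=0\mid x,u)}\le\Gamma\,\frac{P(Z=1\mid x,u')}{P(Z=0\mid x,u')}.$$

Fix $\Gamma>1$. The *sharp lower bound* $\tau_\Gamma(P)$ is the smallest ATE among such laws with observed-data distribution $P$. Replacing $Y$ by $1-Y$ handles the upper bound.

Yadlowsky, Namkoong, Basu, Duchi and Tian [19] bound $E[Y(1)]$ and $E[Y(0)]$ separately. The difference $\tau^-$ is a valid lower bound, and they estimate it at the root-$n$ rate for every $\Gamma$. Because one confounder must serve both arms, $\tau^-$ can be smaller than $\tau_\Gamma$. Their discussion names the estimation of a joint bound as an important open direction. We ask whether a sensitivity analysis can be both sharp and root-$n$ accurate.

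### 1.1 Estimating the sharp bound

The answer depends on $\Gamma$. Suppose each conditional density of $Y$ given $(X,Z)$ satisfies $\sup f\le R\inf f$ on $[0,1]$, where $R>1$. Define
$$\Gamma_R=\Big(\frac{R+1}{R-3}\Big)^2\ \text{ if }R>3,\qquad \Gamma_R=\infty\ \text{ if }R\le3.$$
For example, $\Gamma_5=9$ and $\Gamma_7=4$.

Our first main result (Theorem 3.2) gives the minimax error for $\tau_\Gamma$ over $s$-Hölder nuisance functions in $d$ dimensions. Up to logarithmic factors it is $n^{-1/2}+n^{-\kappa s/(2s+d)}$, with $\kappa$ as follows.

| Regime | $\kappa$ | Root-$n$ estimation is possible |
|---|---|---|
| $\Gamma<\Gamma_R$ | $2$ | if and only if $s\ge d/2$ |
| $\Gamma=\Gamma_R$ | $3/2$ | if and only if $s\ge d$ |
| $\Gamma>\Gamma_R$ | $1$ | for no $s$ |

Above $\Gamma_R$, two different confounders can tie for the worst case, which puts a kink in the bound. Estimating the single number $\tau_\Gamma$ is then almost as hard as estimating the whole propensity score.

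The upper bounds come from one estimator that accepts black-box nuisance estimates. Theorem 3.1 shows that it is efficient and gives Wald confidence bounds whenever the worst case is suitably unique.

Our second main result (Theorem 3.3) covers binary outcomes. Ties then occur for every $\Gamma>1$, and we find the minimax rate including its logarithmic factor.

### 1.2 Related work

In Tan's marginal sensitivity model [17, 20], the hidden likelihood ratio lies in a fixed interval. Dorn and Guo [5] derived its sharp bounds, and Dorn, Guo and Kallus [6] gave efficient estimators. Rosenbaum's model leaves the location of that interval free, as Fogarty [7] notes for matched sets. Lemma 2.1 is a short preliminary that combines this observation with the construction of [5]. Our score has the form of the one in [6], evaluated at an estimated location. The contribution here is the statistical theory of the minimization over locations.

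Dalal and Tchetgen Tchetgen [4] extend the arm-wise bounds of [19] to continuous treatments. The preprint [21] estimates sharp bounds on a single mean under a related model. In neither problem do two arms compete for the same confounder.

Minima are a familiar source of irregularity [10, 14]. Our lower bounds use the moment matching method of Lepski, Nemirovski and Spokoiny [13] and Cai and Low [2]. For the $L_1$ norm of a Hölder function in white noise, the bounds in [13] differ by a logarithmic factor. Han, Jiao and Mukherjee [9] obtained the rate $(n\log n)^{-s/(2s+1)}$ on larger Besov classes. The Hölder rate that we find in regression is faster. Its estimator combines the trigonometric approximation of [13] with sample-split Taylor expansions [11] and a telescoping over scales, as in multilevel Monte Carlo [8].

**Notation.** Let $V=ZY+(1-Z)(1-Y)$, so that control outcomes are reflected. Write $e_z(x)=P(Z=z\mid X=x)$. Let $F_z(\cdot\mid x)$ be the distribution function of $V$ given $Z=z$ and $X=x$, with mean $\mu_z$ and quantile function $Q_z(u)=\min\{v\in[0,1]:F_z(v)\ge u\}$. Put $\eta=(e_1,F_0,F_1)$.

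The class $\mathcal F_R$ consists of laws on $[0,1]$ whose density satisfies $\operatorname{ess\,sup}f\le R\operatorname{ess\,inf}f$. Such densities lie in $[1/R,R]$. The positive constants $c,C$ depend only on fixed model parameters and may change between occurrences.

## 2 Sharp bounds on the conditional average treatment effect

### 2.1 Bounding both potential outcomes at once

Let $\Lambda=\sqrt\Gamma$ and $I=[-\log\Lambda,\log\Lambda]$. For $t\in I$, set
$$\lambda(t)=\frac{\exp(-t)}{\Lambda},\qquad a(t)=\frac{\Lambda\exp(t)-1}{\Gamma-1},\qquad b(t)=\Gamma\lambda(t)a(t).$$
Then $1-b(t)=\lambda(t)\{1-a(t)\}=a(-t)$. For a law $F$ with quantile function $Q$, define
$$\theta(t;F)=\lambda(t)\Big\{\Gamma\int_0^{a(t)}Q+\int_{a(t)}^1Q\Big\}=\max_q\big\{q+\lambda(t)E_F\psi_q(V)\big\},\tag{1}$$
where $\psi_q(v)=(v-q)_+-\Gamma(q-v)_+$. To check the second equality, note that the maximand has derivative $\lambda(\Gamma-1)\{a-F(q)\}$ in $q$ almost everywhere, and evaluate it at $q=Q(a)$.

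The *profile* of $\eta$ and its minimum are
$$g(t;\eta)=e_1\mu_1+e_0\mu_0-1+e_0\theta(t;F_1)+e_1\theta(-t;F_0),\qquad\Phi(\eta)=\min_{t\in I}g(t;\eta).\tag{2}$$
Minimizing the last two terms of $g$ separately gives the bound of [19].

**Lemma 2.1.** *If $0<e_1(X)<1$, then $\tau_\Gamma(P)=E\,\Phi(\eta(X))$, and some compatible law attains this value.*

*Proof.* Condition on $X$, and put $V(1)=Y(1)$ and $V(0)=1-Y(0)$. Let $r$ be the density of the law of $U$ given $Z=0$ with respect to its law given $Z=1$. By Bayes' rule and $E[r\mid Z=1]=1$, Definition 1 says that $r\in[\lambda(t),\Gamma\lambda(t)]$ for some $t\in I$. Equivalently, $1/r\in[\lambda(-t),\Gamma\lambda(-t)]$. For every $q$,
$$E[V(1)\mid Z=0]=q+E[r(U)(V-q)\mid Z=1]\ge q+\lambda(t)E_{F_1}\psi_q(V).$$
The left side is therefore at least $\theta(t;F_1)$. Likewise $E[V(0)\mid Z=1]\ge\theta(-t;F_0)$. So the conditional effect is at least $g(t;\eta)$.

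Conversely, let $U$ be uniform on $[0,1]$ given $Z=1$. Given $Z=0$, let it have density $\Gamma\lambda(t)$ below $a(t)$ and $\lambda(t)$ above, with distribution function $G$. Set $V(1)=Q_1(U)$ and $V(0)=Q_0(1-G(U))$. This reproduces the observed law.

Given $Z=1$, the variable $1-G(U)$ has density $\Gamma\lambda(-t)$ below $a(-t)$ and $\lambda(-t)$ above. Both bounds thus hold with equality. Take $t$ to be the smallest minimizer of the profile, which is measurable in $x$. ∎

**Example 2.1 (binary outcomes).** Let $P(V=0\mid Z=z)=\pi$ in both arms, where $\pi=a(-\sigma)$ and $0<\sigma<\log\Lambda$. Then $\theta(t)=1-\Gamma\lambda(t)\pi$ for $t\ge-\sigma$, and $\theta(t)=\lambda(t)(1-\pi)$ otherwise. The profile decreases up to $-\sigma$, is concave on $[-\sigma,\sigma]$, and increases afterwards. Hence
$$\Phi=1-\pi-\Lambda\pi\big\{\cosh\sigma+|2e_1-1|\sinh\sigma\big\}.\tag{3}$$
With $\Gamma=4$, $\pi=1/5$ and $e_1=1/2$, the sharp bound is $0.39$, while $\tau^-=0.30$.

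**Remark.** Section 3.4 of [19] asserts that $\tau^-$ is sharp under a symmetry condition that this example satisfies, so that assertion is incorrect. In its proof, the two density ratios displayed for the control arm multiply to a nonconstant function. The constructed law therefore does not reproduce the control outcomes. The validity of $\tau^-$ and its estimation theory are unaffected.

### 2.2 Uniqueness of the worst-case confounder

Say that the profile *grows with order $k$* if it has a minimizer $t^*$ such that
$$g(t;\eta)-\Phi(\eta)\ge c\,|t-t^*|^k\quad\text{for all }t\in I.\tag{4}$$

**Theorem 2.1.** *Let $F_0,F_1\in\mathcal F_R$ and $\epsilon\le e_1\le1-\epsilon$. With $c$ depending only on $(\Gamma,R,\epsilon)$:*

*(a) if $\Gamma<\Gamma_R$, the profile grows with order $2$;*

*(b) if $\Gamma=\Gamma_R$, it grows with order $3$;*

*(c) if both densities are log-concave, it grows with order $2$, whatever $\Gamma$ is.*

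*If $\Gamma>\Gamma_R$, there is an $F\in\mathcal F_R$ for which the profile of $(1/2,F,F)$ has two distinct minimizers.*

*Proof.* **Step 1: a differential inequality.** Differentiate (1), using $(\Gamma-1)\lambda a'=1$. This gives
$$D:=\theta'=Q(a)-\theta=\lambda\Big\{\Gamma\int_0^auQ'(u)\,du-\int_a^1(1-u)Q'(u)\,du\Big\}.\tag{5}$$
Almost everywhere, $\theta''=A-D$ with $A=a'Q'(a)\ge c$.

Let the subscript 1 denote evaluation at $(t,F_1)$, and the subscript 0 evaluation at $(-t,F_0)$. Then $g'=e_0D_1-e_1D_0$, and
$$g''+|g'|=e_0A_1+e_1A_0-2\min(e_0D_1,e_1D_0)\ge2\sqrt{e_0e_1A_0A_1}\,(1-\chi),$$
where
$$\chi(t)=\Big\{\frac{(D_1)_+(D_0)_+}{A_1A_0}\Big\}^{1/2}.$$
By (5), $g'$ is negative at the left end of $I$ and positive at the right end. Let $t^*$ be any zero of $g'$.

Suppose $\chi\le1$ almost everywhere. For either sign, $y(v)=\pm g'(t^*\pm v)$ satisfies $y(0)=0$ and $y'\ge c(1-\chi)-|y|$. Wherever $y<0$, the function $y\exp(-v)$ is nondecreasing, so $y$ cannot become negative. It follows that $\{y\exp(v)\}'\ge c(1-\chi)$, and hence
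$$\operatorname{sign}(t-t^*)\,g'(t)\ge c\,\Big|\int_{t^*}^t(1-\chi)\Big|.\tag{6}$$

**Step 2: the largest value of $\chi$.** Put $p_1=ab$ and $p_0=(1-a)(1-b)$. Replacing $t$ by $-t$ exchanges them, and
$$\sqrt{p_0p_1}=\Lambda\,a(t)a(-t)=\Lambda\,\frac{\Gamma+1-2\Lambda\cosh t}{(\Gamma-1)^2}\le\frac{\Lambda}{(\Lambda+1)^2}.\tag{7}$$
There are numbers $\ell_z$ with $\ell_z\le Q_z'\le R\ell_z$. By (5),
$$D_z\le\ell_zB_z,\qquad B_z=\tfrac12(Rp_z-p_{1-z}).$$
Moreover, $4B_0B_1=(R-1)^2p_0p_1-R(p_1-p_0)^2$ and $a'(t)a'(-t)=\Gamma/(\Gamma-1)^2$. Wherever $\chi>0$, these facts and (7) give
$$\chi\le\frac{\Gamma-1}{\Lambda}\sqrt{B_0B_1}\le\chi_*:=\frac{(R-1)(\Lambda-1)}{2(\Lambda+1)}.\tag{8}$$
The number $\chi_*$ is below, equal to or above $1$ according as $\Gamma$ is below, equal to or above $\Gamma_R$. Integrating (6) proves (a).

A log-concave density has a log-concave distribution function, so $uQ'(u)$ is nondecreasing. Then (5) gives $D_z/Q_z'\le p_z$, and (7) gives $\chi\le(\Lambda-1)/(\Lambda+1)$. This proves (c).

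**Step 3: the critical case.** Let $\varphi=Q_1'/\ell_1\in[1,R]$ and $\bar\varphi(a)=2a^{-2}\int_0^au\varphi(u)\,du\le R$. Where $\chi>0$, equation (5) and $B_1\le Rp_1/2$ give
$$D_1/\ell_1\le B_1-\tfrac12p_1\{R-\bar\varphi(a)\}\le B_1\bar\varphi(a)/R.$$
When $\chi_*=1$, we can therefore refine (8) to $\chi^2\le\bar\varphi(a)/\{R\varphi(a)\}$.

Consider any interval of values of $a$, of length $3w$. If $\varphi\ge(R+1)/2$ on half of its middle third, then $\chi^2\le2/(R+1)$ on that half. Otherwise, take $a$ in the last third. Every $u$ in the middle third is at least $a/3$, so
$$R-\bar\varphi(a)\ge\frac2{a^2}\cdot\frac a3\cdot\frac w2\cdot\frac{R-1}2\ge\frac{(R-1)w}{6}.$$
In both cases, the integral of $1-\chi$ over the interval is at least $cw^2$. The map $t\mapsto a(t)$ is bi-Lipschitz, so the right side of (6) is at least $c|t-t^*|^2$. Integration proves (b).

**Step 4: the extremal laws.** For small $\sigma\ge0$, let $F^\sigma\in\mathcal F_R$ have a quantile function with slope $R\ell$ below $a(-\sigma)$ and slope $\ell$ above it. The value of $\ell$ is fixed by $Q(0)=0$ and $Q(1)=1$. Let $A_*$ be the value of $\ell a'(0)$ when $\sigma=0$.

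At $\sigma=t=0$, (5) gives $D=\ell B_1=A_*\chi_*$. Consequently,
$$\begin{aligned}\theta'(t;F^\sigma)&=A_*\chi_*+O(|t|+\sigma),\\ \theta''(t;F^\sigma)&=O(|t|+\sigma)+\begin{cases}A_*(1-\chi_*),&t>-\sigma,\\A_*(R-\chi_*),&t<-\sigma.\end{cases}\end{aligned}\tag{9}$$
If $\chi_*>1$ and $\sigma>0$ is small, the profile of $(1/2,F^\sigma,F^\sigma)$ is even and has $g''(0)<0$. Its minimizers are nonzero and come in pairs. ∎

## 3 Sharp bounds on the average treatment effect

### 3.1 Estimation procedure

We use cross-fitting [3] with two folds of equal size, up to one observation. From each fold, estimate $\hat e_1(x)\in[\epsilon,1-\epsilon]$ and distribution functions $\hat F_z(\cdot\mid x)$ on $[0,1]$. For each observation in the other fold:

1. Find the smallest minimizer $\hat t$ of $g(\cdot;\hat\eta(X))$, and put $\hat t_1=\hat t$ and $\hat t_0=-\hat t$.
2. Compute $\hat q_z=\hat Q_z(a(\hat t_z))$ and $\hat\theta_z=\theta(\hat t_z;\hat F_z)$.
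3. Evaluate the score
$$T(\hat\eta)=V-1+\hat\theta_{1-Z}+\frac{\hat e_{1-Z}}{\hat e_Z}\Big\{\hat q_Z+\lambda(\hat t_Z)\psi_{\hat q_Z}(V)-\hat\theta_Z\Big\}.$$

Let $\hat\tau_\Gamma$ and $\hat\varsigma^2$ be the sample mean and variance of the $n$ scores. We measure nuisance error by
$$\delta(x)=|\hat e_1(x)-e_1(x)|+\max_z\sup_v|\hat F_z(v\mid x)-F_z(v\mid x)|.$$

**Lemma 3.1.** *Let $F_z(\cdot\mid x)\in\mathcal F_R$ and $e_1(x)\in[\epsilon,1-\epsilon]$, and hold $\hat\eta$ fixed. Then*
$$\big|E[T(\hat\eta)\mid X=x]-\Phi(\eta(x))\big|\le C\delta(x)^\kappa$$
*with $\kappa=1$. If the profile of either $\eta(x)$ or $\hat\eta(x)$ grows with order $k\in\{2,3\}$, the bound holds with $\kappa=k/(k-1)$. In that case also $|T(\hat\eta)-T(\eta)|\le C\delta(x)^{\kappa-1}$.*

See Appendix A.1 for the proof.

### 3.2 Asymptotic properties and inference

The next result places no restriction on the covariate space or the learning method.

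**Theorem 3.1.** *Suppose that $F_z(\cdot\mid x)\in\mathcal F_R$, that $e_1(x)\in[\epsilon,1-\epsilon]$, and that (4) holds uniformly in $x$. Assume either $k=2$ and $\|\delta\|_{L_2(P)}=o_P(n^{-1/4})$, or $k=3$ and $\|\delta\|_{L_2(P)}=o_P(n^{-1/3})$. Then*
$$\sqrt n(\hat\tau_\Gamma-\tau_\Gamma)\to N(0,\varsigma^2)\ \text{ in distribution},\qquad\hat\varsigma^2\to\varsigma^2=\operatorname{Var}T(\eta)\ \text{ in probability}.$$
*The variance $\varsigma^2$ is the nonparametric efficiency bound.*

The proof is in Appendix A.2. Thus $\hat\tau_\Gamma-z_{1-\alpha}\hat\varsigma/\sqrt n$ is an asymptotically valid lower confidence bound for the ATE, and it converges to the sharp bound. By Theorem 2.1, the case $k=2$ covers all $\Gamma<\Gamma_R$, and all $\Gamma$ for log-concave densities in $\mathcal F_R$.

### 3.3 Minimax rates and optimality

Fix $s>0$, $d\ge1$, $L\ge2$ and $0<\epsilon\le1/4$. For a class $\mathcal F$ of outcome laws, let $\mathcal P(\mathcal F)$ contain the distributions such that:

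- $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$;
- $e_1(x)\in[\epsilon,1-\epsilon]$ and $F_z(\cdot\mid x)\in\mathcal F$ for all $x$ and $z$;
- $e_1$ and all the functions $x\mapsto F_z(v\mid x)$ have $s$-Hölder norm at most $L$.

The last condition means that derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and that those of this order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Define
$$\mathfrak M_n(\mathcal F)=\inf_{\hat\tau}\sup_{P\in\mathcal P(\mathcal F)}E_P|\hat\tau-\tau_\Gamma(P)|,\qquad M_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+d}},\qquad\rho_n=\frac{M_n}{\log n}.$$

**Theorem 3.2.** *Let $R>1$ and $\Gamma>1$. Set $\kappa=2$, $3/2$ or $1$ according as $\Gamma<\Gamma_R$, $\Gamma=\Gamma_R$ or $\Gamma>\Gamma_R$. For all large $n$,*
$$c\big(n^{-1/2}+\rho_n^\kappa\big)\le\mathfrak M_n(\mathcal F_R)\le C\big(n^{-1/2}+n^{-\kappa s/(2s+d)}\big).$$
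*The estimator $\hat\tau_\Gamma$ with local polynomial nuisance estimates attains the upper bound.*

Appendix A.3 proves the upper bound, and Appendix B proves the lower bound. Together they give the table in Section 1.1, including its boundary cases.

The term $\rho_n^\kappa$ remains even if the covariate law and the outcome laws are known, and the latter do not depend on $x$. In that submodel, $\tau^-$ is an affine function of $P(Z=1)$, which a sample proportion estimates at the root-$n$ rate. The slower rate is therefore entirely a cost of sharpness.

There is a cost below $\Gamma_R$ too. Without confounding, higher-order methods reach the root-$n$ rate for $s>d/4$ when the covariate density is known [15]. For the sharp bound, no method improves on the requirement $s\ge d/2$.

### 3.4 Binary outcomes

Let $\mathcal F_{\rm bin}$ be the class of laws on $\{0,1\}$.

**Theorem 3.3.** *For every $\Gamma>1$ and $s>0$,*
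$$\mathfrak M_n(\mathcal F_{\rm bin})\asymp\rho_n=n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.$$

The lower bound is proved in Appendix B. The upper bound follows from a general result, proved in Appendix C.

**Proposition 3.1.** *Let $X$ be as in Section 3.3. Let $W\in[0,1]^p$, and suppose the coordinates of $m(x)=E[W\mid X=x]$ lie in a fixed $s$-Hölder ball. For any known Lipschitz function $\Psi$ on $\mathbb R^p$, some estimator of $E\Psi(m(X))$ has mean absolute error at most $C\rho_n$, uniformly over these distributions.*

To apply it, take $W=(Z,ZV,(1-Z)V)$. By (1), $\theta(t;F)$ is $\Gamma$-Lipschitz in the mean of a binary law $F$. Under overlap, $\Phi$ is therefore a Lipschitz function of $m$, and it has a Lipschitz extension to $\mathbb R^3$.

The lower bounds also constrain every valid confidence bound for the ATE itself.

**Corollary 3.1.** *Take $\mathcal F=\mathcal F_R$ with $\kappa s/(2s+d)<1/2$, or $\mathcal F=\mathcal F_{\rm bin}$ with $\kappa=1$. Suppose $P(\hat L_n\le\tau)\ge1-\alpha$ for every law that satisfies Definition 1 and has observed distribution in $\mathcal P(\mathcal F)$. Then*
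$$\sup_{P\in\mathcal P(\mathcal F)}P\big(\hat L_n\le\tau_\Gamma(P)-c\rho_n^\kappa\big)\ge1-\alpha-o(1).$$

## 4 Discussion

For small $\Gamma$ or log-concave outcome densities in $\mathcal F_R$, the sharp bound supports the same kind of inference that [19] provides for $\tau^-$. For binary outcomes, or for $\Gamma>\Gamma_R$, a uniform root-$n$ guarantee requires giving up sharpness or ruling out near ties. These are worst-case statements. Theorem 3.1 still applies above $\Gamma_R$ to any distribution that satisfies (4).

A logarithmic gap remains in Theorem 3.2 when the rate is slower than root-$n$. We have also not treated unbounded outcomes or studied the estimators numerically. The estimator in Appendix C is meant to establish a rate, and its constants are likely too large for practical use.

## Appendix A. Proofs for the cross-fitted estimator

### A.1 Proof of Lemma 3.1

Suppress $x$. Write $g$ and $\hat g$ for the two profiles, and $t^*$ for the smallest minimizer of $g$. Since $F_z$ is continuous with density at least $1/R$,
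$$|F_z(\hat Q_z(u))-u|\le\delta,\qquad|\hat Q_z(u)-Q_z(u)|\le R\delta\qquad\text{for all }u.\tag{10}$$
By (1), $|\theta(t;\hat F_z)-\theta(t;F_z)|\le R\delta$ for all $t$.

Let $\tilde\theta_z=\hat q_z+\lambda(\hat t_z)E_{F_z}\psi_{\hat q_z}(V)$. The derivative computed after (1), together with (10), gives
$$0\le\theta(\hat t_z;F_z)-\tilde\theta_z=\lambda(\hat t_z)(\Gamma-1)\int_{Q_z(a(\hat t_z))}^{\hat q_z}\{F_z(v)-a(\hat t_z)\}\,dv\le C\delta^2.$$
In particular, $|\tilde\theta_z-\hat\theta_z|\le C\delta$. Taking the expectation of the score,
$$ET(\hat\eta)=\sum_z(e_z\mu_z+e_{1-z}\tilde\theta_z)-1+\sum_z\frac{e_z-\hat e_z}{\hat e_z}(\tilde\theta_z-\hat\theta_z)=g(\hat t)+O(\delta^2).$$

For any law on $[0,1]$, $\theta$ is absolutely continuous and $\theta'=Q(a)-\theta$ almost everywhere. Hence $|g'-\hat g'|\le C\delta$, and
$$\{g(\hat t)-g(t^*)\}+\{\hat g(t^*)-\hat g(\hat t)\}\le C\delta|\hat t-t^*|.\tag{11}$$
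Both terms on the left are nonnegative. This proves the claim with $\kappa=1$.

If either profile grows with order $k$, the left side of (11) is at least $c|\hat t-t^*|^k$. Then $|\hat t-t^*|\le C\delta^{1/(k-1)}$ and $g(\hat t)-g(t^*)\le C\delta^{k/(k-1)}$. Finally, (10) and the Lipschitz continuity of $Q_z$ give $|T(\hat\eta)-T(\eta)|\le C(\delta+|\hat t-t^*|)$. ∎

### A.2 Proof of Theorem 3.1

Lemma 3.1 with $\hat\eta=\eta$ gives $ET(\eta)=\tau_\Gamma$. Condition on a training fold. The mean of $T(\hat\eta)-T(\eta)$ is at most $C\|\delta\|_{L_2(P)}^\kappa=o_P(n^{-1/2})$ in absolute value, and its variance is $o_P(1)$. Chebyshev's inequality on each fold gives
$$\hat\tau_\Gamma=\frac1n\sum_{i=1}^nT_i(\eta)+o_P(n^{-1/2}).$$
The scores are bounded, so asymptotic normality and the consistency of $\hat\varsigma^2$ follow. The variance is positive because $T$ is strictly increasing in $V$.

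For efficiency, let $dP_u=(1+uS)\,dP$ with $S$ bounded and centered. For small $u$, the nuisance functions of $P_u$ are uniformly within $O(u)$ of $\eta$. They satisfy the conditions of Lemma 3.1 with $(2R,\epsilon/2)$ in place of $(R,\epsilon)$. Apply that lemma under $P_u$, with $\eta$ as the estimate:
$$\tau_\Gamma(P_u)=E_{P_u}T(\eta)+O(|u|^\kappa)=\tau_\Gamma(P)+uE[T(\eta)S]+o(u).$$
Bounded centered scores are dense in the nonparametric tangent space. So $T(\eta)-\tau_\Gamma$ is the efficient influence function. ∎

### A.3 Proof of the upper bound in Theorem 3.2

We use a standard property of local polynomials; compare [1].

**Lemma A.1.** *Take a sample of size $N$, or of Poisson size with mean $N$. Let $h\le1/2$ and $Nh^d\ge1$. For each $x$ there are weights $w_i$, supported on and determined by the covariates within sup-distance $h$ of $x$, such that*
$$\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le\frac C{Nh^d}.$$
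*Outside an event of probability at most $C\exp(-cNh^d)$, they satisfy $\sum_iw_if(X_i)=f(x)$ for all polynomials $f$ of degree less than $s$. The same holds using only the units with $Z=z$.*

*Proof.* Form the Gram matrix of the monomials in $(X_i-x)/h$ over the local units, divided by $Nh^d$. The density and overlap bounds make the smallest eigenvalue of its expectation at least $c$. By Bernstein's inequality, outside an event of the stated probability, its smallest eigenvalue is at least $c/2$ and there are at most $CNh^d$ local units. The least squares weights for the intercept are then bounded by $C/(Nh^d)$. On the exceptional event, use zero weights. ∎

Take $h\asymp n^{-1/(2s+d)}$. Apply the weights to $Z_i$ and, within each arm, to $1\{V_i\le v\}$. Outside the exceptional event, Taylor's theorem bounds the conditional bias by $Ch^s$, uniformly in $v$.

Condition on the covariates and treatments. Symmetrize, order the $V_i$, and apply Doob's inequality to obtain
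$$E\sup_v\Big|\sum_iw_i\big[1\{V_i\le v\}-F_z(v\mid X_i)\big]\Big|^2\le16\sum_iw_i^2.$$
Clip the propensity estimate to $[\epsilon,1-\epsilon]$. Turn the other estimates into distribution functions by taking running maxima, clipping to $[0,1]$, and setting the value at $v=1$ to one. These operations do not increase the errors.

Thus $E\delta(x)^2\le Cn^{-2s/(2s+d)}$ uniformly in $x$. The scores are bounded, so Theorem 2.1 and Lemma 3.1 give
$$E|\hat\tau_\Gamma-\tau_\Gamma|\le Cn^{-1/2}+CE\delta(X)^\kappa\le C\big(n^{-1/2}+n^{-\kappa s/(2s+d)}\big).\qquad∎$$

## Appendix B. Proofs of the lower bounds

### B.1 Moment matching

Fix $F_0,F_1\in\mathcal F$ and $e^*\in[1/3,2/3]$, possibly depending on $n$. Put $H(u)=\Phi(e^*+u,F_0,F_1)$. By (2), $H$ is $2$-Lipschitz.

**Lemma B.1.** *There is a constant $c_1>0$, not depending on $F_0$, $F_1$ or $e^*$, with the following property. Let $r\in\{1,2\}$ and $\gamma_n=|\beta_n|\rho_n^r$, where $\gamma_n/\sqrt{\log n/n}\to\infty$. Suppose that some polynomial $\Pi_n$ of degree at most two satisfies*
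$$\sup_{|u|\le M_n}|H(u)-\Pi_n(u)-\beta_nu_+^r|\le c_1\gamma_n.\tag{12}$$
*Then there are two priors on $\mathcal P(\mathcal F)$ whose sample mixtures have total variation distance $o(1)$. Under them, $\tau_\Gamma$ lies within $o_P(\gamma_n)$ of two respective numbers that differ by at least $c_1\gamma_n$.*

*Proof.* Divide $[0,1]^d$ into cubes of side $h\asymp(\log n/n)^{1/(2s+d)}$, with corners $x_i$. Let $B\ge0$ be a nonzero smooth function supported inside the unit cube. Take $X$ uniform, let the outcome laws be $F_0$ and $F_1$, and set
$$e_1(x)=e^*+h^s\sum_i\xi_iB\{(x-x_i)/h\},\qquad|\xi_i|\le1.$$
Scale $B$ by a small constant. For large $n$, these laws then belong to $\mathcal P(\mathcal F)$, and $h^sB\le M_n$.

Let $K=\lceil C'\log n\rceil$, with $C'$ chosen below. The best uniform approximation of $\xi_+^r$ on $[-1,1]$ by polynomials of degree $K$ has error at least $cK^{-r}$. This is the classical result for $|\xi|$ and $\xi|\xi|$ [18, Ch. 7]. By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $K$ and
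$$\int\xi_+^r\,d(\nu_1-\nu_0)\ge cK^{-r}.$$
Under prior $j$, draw the $\xi_i$ independently from $\nu_j$.

*The mixtures are close.* Use the law with $e_1\equiv e^*$ as a reference. An observation contributes the factor $1+\xi_iS$ to the likelihood ratio of cube $i$, where
$$S=h^sB\{(X-x_i)/h\}\,\frac{Z-e^*}{e^*(1-e^*)},\qquad E[S\mid X]=0,\qquad nES^2\le C\log n.$$
The product of these factors is $\sum_l\xi_i^lS_l$, where $S_l$ is the $l$th elementary symmetric polynomial in the $n$ values of $S$. The $S_l$ are orthogonal, and $ES_l^2\le(C\log n)^l/l!$.

The first $K$ moments agree. So the difference between the two mixed likelihood ratios has second moment at most
$$4\sum_{l>K}\frac{(C\log n)^l}{l!}\le n^{-2}$$
when $C'$ is large. Given the covariates, the cubes are independent under both mixtures. Sum their conditional total variation distances, then average over the covariates. The total distance is at most $h^{-d}/n=o(1)$.

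*The targets are separated.* By Lemma 2.1,
$$\tau_\Gamma=h^d\sum_i\int_{[0,1]^d}H\{h^s\xi_iB(y)\}\,dy.$$
Its standard deviation under either prior is $O(h^{s+d/2})=O(\sqrt{\log n/n})=o(\gamma_n)$.

The polynomial $\Pi_n$ contributes equally to the two prior means. The term $\beta_nu_+^r$ contributes a difference of at least $c|\beta_n|h^{sr}K^{-r}\ge3c_1\gamma_n$, which defines $c_1$. By (12), the remainder changes this difference by at most $2c_1\gamma_n$. ∎

Under the conclusion of the lemma, any estimator errs by at least $c_1\gamma_n/3$ with probability at least $1/2-o(1)$ under one of the priors. Hence $\mathfrak M_n\ge c\gamma_n$.

### B.2 Proof of the lower bounds in Theorems 3.2 and 3.3

**The parametric term.** Let $e_1=1/2$, and give $V$ the density $1+u(2v-1)$ in both arms, independently of a uniform $X$. Moving from $u=0$ to $u=cn^{-1/2}$ increases every quantile and raises the means by $u/6$. By (1) and (2), it raises $\tau_\Gamma$ by at least $u/6$. The Kullback–Leibler divergence between the samples is $O(c^2)$. Le Cam's two-point method [12] gives $\mathfrak M_n(\mathcal F_R)\ge cn^{-1/2}$.

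If $\kappa s/(2s+d)\ge1/2$, this term dominates $\rho_n^\kappa$. Otherwise $\rho_n^\kappa/\sqrt{\log n/n}\to\infty$, and it suffices to verify (12) with $\gamma_n\asymp\rho_n^\kappa$. We use the laws $F^\sigma$ from (9) and the identity $|u|=2u_+-u$.

**Below the critical value.** Let $F_1=F^0$ and $F_0=F^\sigma$, with $\sigma>0$ small and fixed. At $t=0$, both $D_1$ and $D_0$ are close to $A_*\chi_*>0$. Choose $e^*\in[1/3,2/3]$ so that $(1-e^*)D_1=e^*D_0$.

The corresponding profile $g$ is stationary at $0$. By (6), it grows with order 2 around $0$. It is analytic on each side of $0$, and its one-sided second derivatives $g''_+$ and $g''_-$ are positive. They are unequal because $Q_1'$ jumps at $a(0)$ and $Q_0'$ does not.

Changing the propensity by $u$ adds $uf(t)$ to the profile, where
$$f(t)=\mu_1-\mu_0-\theta(t;F_1)+\theta(-t;F_0).$$
The derivative $f'$ is Lipschitz, and $f'(0)=-D_1-D_0<0$. Quadratic growth puts the new minimizer within $O(|u|)$ of zero. Taylor expansion then gives
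$$H(u)=g(0)+uf(0)-\frac{f'(0)^2u^2}{2g''_{\operatorname{sign}(u)}}+O(|u|^3).$$
Since $M_n^3=o(\rho_n^2)$, condition (12) holds with $r=2$ and a constant $\beta_n\ne0$.

For the other two regimes, take $F_0=F_1=F^\sigma$ and $e^*=1/2$. Up to an additive constant,
$$H(u)=\min_{t\in I}\{G(t)-uJ(t)\},\qquad G(t)=\frac{\theta(t)+\theta(-t)}2,\qquad J(t)=\theta(t)-\theta(-t).$$

**Above the critical value.** Fix $\sigma>0$ as in Step 4 of Theorem 2.1. The set $\mathcal T$ of minimizers of $G$ is symmetric, lies inside $I$, and excludes zero. At $t\in\mathcal T$ we have $\theta'(t)=\theta'(-t)$. By (5),
$$J(t)=Q(a(t))-Q(a(-t))\ne0.$$
Thus $\beta=\max_{\mathcal T}|J|$ is positive.

On each of finitely many closed intervals covering $I$, $G$ agrees with an entire function. Hence $G(t)-\min G\ge c\operatorname{dist}(t,\mathcal T)^k$ for some integer $k\ge2$. Since $J$ is odd and Lipschitz,
$$-\beta|u|-C|u|^{k/(k-1)}\le H(u)-H(0)\le-\beta|u|.$$
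As $M_n^{k/(k-1)}=o(\rho_n)$, condition (12) holds with $r=1$ and $\beta_n=-2\beta$.

**At the critical value.** Now $\chi_*=1$, and we let $\sigma\to0$. By (9), $|G''|\le C\sigma$ on $(-\sigma,\sigma)$, so $G(\sigma)-G(0)\le C\sigma^3$. Also by (9), $G''\ge c$ for $\sigma<|t|<t_1$, where $t_1$ is a small constant. Inequality (6) at the stationary point $0$ shows that $G$ is nondecreasing for $t\ge0$. Together these give
$$G(t)-G(0)\ge c(|t|-\sigma)_+^2\qquad\text{for all }t\in I.$$

By (9), $J$ is increasing near zero and $\beta:=J(\sigma)\asymp\sigma$. Thus $|J(t)|\le\beta+C(|t|-\sigma)_+$ on $I$. These two bounds give the left inequality below, and evaluation at $t=\pm\sigma$ gives the right one:
$$-\beta|u|-Cu^2\le H(u)-H(0)\le-\beta|u|+C\sigma^3.$$
Choose $\sigma^2=\zeta\rho_n$ for a small constant $\zeta>0$. Then $C\sigma^3\le c_1\beta\rho_n$ and $M_n^2=o(\beta\rho_n)$. So (12) holds with $r=1$, $\beta_n=-2\beta$ and $\gamma_n\asymp\rho_n^{3/2}$.

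**Binary outcomes.** By (3), condition (12) holds with zero error, $r=1$ and a constant $\beta_n\ne0$. ∎

### B.3 Proof of Corollary 3.1

The sharp bound is attained, so $P(\hat L_n\le\tau_\Gamma(P))\ge1-\alpha$ throughout $\mathcal P(\mathcal F)$. Use the priors above, and let $m_0<m_1$ be their centers. Under the prior centered at $m_0$, the event $\hat L_n\le m_0+c_1\gamma_n/3$ has probability at least $1-\alpha-o(1)$. The same holds under the other prior, because the mixtures are close. Under that prior, $\tau_\Gamma\ge m_0+2c_1\gamma_n/3$ with probability tending to one. ∎

## Appendix C. Proof of Proposition 3.1

A pilot estimate locates $m(x)$ to within $M_n$. On that neighborhood we approximate $\Psi$ by a trigonometric polynomial of degree about $\log n$, and estimate each exponential nearly without bias. Finer spatial scales are noisier. They also contribute less to $m(x)$, so they need shorter Taylor expansions, and this keeps the variance small.

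**Step 1: samples and scales.** Let $K=\lfloor c_0\log n\rfloor$, where $c_0\le1$ is chosen last. For large $n$, the constants $C$ in Steps 1–3 do not depend on $c_0$. For $0\le j\le J:=\lceil s^{-1}\log_2K\rceil$, set
$$h_j=2^{-j}(\log n/n)^{1/(2s+d)},\qquad K_j=\lceil C_1(2^{-js}K+\log K)\rceil,$$
with $C_1$ chosen in Step 2. Then $h_0^s=M_n$ and $h_J^s\le M_n/K$. Moreover,
$$\sum_{j\le J}(j+1)K_j\le C(K+\log^3K)\le CK.\tag{13}$$

Use a quarter of the data for a pilot $\tilde m$. Apply Lemma A.1 with bandwidth $h_0$ on a polynomially fine grid, and extend it from the nearest grid point. Hoeffding's inequality and a union bound give $\|\tilde m-m\|_\infty\le CM_n$ with probability at least $1-1/n$. Condition on such a pilot.

Reserve another quarter for evaluation. From the rest, draw $\sum_jK_j$ independent samples of Poisson size, each with mean $N=n/(4\sum_jK_j)\ge cn/\log n$. They exhaust the data with exponentially small probability, in which case we output zero. We clip the final estimate to a fixed interval containing the target. Both exceptional events then contribute $O(1/n)$ to the risk, and we may analyze the samples as exact Poisson processes.

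Let $\hat m_j(x)$ be the estimator of Lemma A.1 with bandwidth $h_j$, computed from one such sample. Let $m_j(x)$ be its mean. Since $Nh_J^d$ grows polynomially,
$$|m_j(x)-m(x)|\le CM_n2^{-js},\qquad E|\hat m_j(x)-m(x)|^2\le CM_n^22^{jd}.$$
The first constant does not depend on $C_1$. Put $\Delta_0=m_0-\tilde m$ and $\Delta_j=m_j-m_{j-1}$ for $j\ge1$. Then $\sum_j\Delta_j=m_J-\tilde m$ and $|\Delta_j|\le CM_n2^{-js}$.

Assign $K_j$ samples to level $j$. From each, compute $\hat m_j-\hat m_{j-1}$, or $\hat m_0-\tilde m$ when $j=0$. This gives independent unbiased estimates $\hat\Delta_{j,1},\dots,\hat\Delta_{j,K_j}$ of $\Delta_j$. Each has $L_2$ norm at most $CM_n2^{jd/2}$ at every $x$.

**Step 2: the estimator and its bias.** Fix $x$. The function
$$u\mapsto\{\Psi(\tilde m(x)+M_nu)-\Psi(\tilde m(x))\}/M_n$$
is uniformly bounded and Lipschitz on a fixed cube containing $\{m_J(x)-\tilde m(x)\}/M_n$. Extend it periodically by reflection, and convolve it with a product Jackson kernel of order $K$ [18]. This gives a trigonometric polynomial $\sum_\omega c_\omega(x)\exp(\mathrm i\omega\cdot u)$ with uniform error at most $C/K$. It has at most $CK^p$ frequencies, with $|\omega|\le CK$ and $|c_\omega|\le C$.

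Define
$$\hat E_{j,\omega}=\sum_{l=0}^{K_j}\frac1{l!}\prod_{i=1}^l\frac{\mathrm i\,\omega\cdot\hat\Delta_{j,i}(x)}{M_n},\qquad\hat\Psi(x)=\Psi(\tilde m(x))+M_n\operatorname{Re}\sum_\omega c_\omega(x)\prod_{j=0}^J\hat E_{j,\omega}.$$
The estimator is the average of $\hat\Psi$ over the evaluation covariates, clipped as in Step 1.

The mean of $\hat E_{j,\omega}$ is the Taylor polynomial of degree $K_j$ of $\exp(\mathrm iy)$ at $y=\omega\cdot\Delta_j/M_n$. Here $|y|\le CK2^{-js}$. For large $C_1$, the Taylor error is at most
$$\frac{|y|^{K_j+1}}{(K_j+1)!}\le2^{-K_j}\le K^{-p-2}.$$
The $J+1=O(\log K)$ levels are independent. So the mean of their product is within $CK^{-p-1}$ of $\exp\{\mathrm i\omega\cdot(m_J-\tilde m)/M_n\}$. Summing over $\omega$, and using $|m_J-m|\le CM_n/K$, gives
$$|E\hat\Psi(x)-\Psi(m(x))|\le CM_n/K.\tag{14}$$

**Step 3: the variance.** Each factor $\omega\cdot\hat\Delta_{j,i}/M_n$ has $L_2$ norm at most $CK2^{jd/2}\le K_jv_j$, where $v_j=C2^{j(s+d/2)}\ge1$. By independence and the triangle inequality,
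$$\|\hat E_{j,\omega}\|_2\le\sum_{l\le K_j}\frac{(K_jv_j)^l}{l!}\le v_j^{K_j}\exp(K_j)\le\exp\{C(j+1)K_j\}.$$
By (13), $\operatorname{Var}\hat\Psi(x)\le M_n^2\exp(CK)$.

Given the pilot, $\hat\Psi(x)$ depends only on the Poisson points within sup-distance $h_0$ of $x$. Its values at points more than $2h_0$ apart are therefore independent. Two evaluation covariates are closer than this with probability at most $Ch_0^d$. Also, $E\hat\Psi(x)$ is bounded, by (14). Conditioning on the evaluation covariates, we find that the variance of the average is at most
$$\frac Cn+CM_n^2\exp(CK)\Big(\frac1n+h_0^d\Big)\le Cn^{-1+Cc_0}\log n.$$

Choose $c_0$ so that $Cc_0<d/(2s+d)$. The variance is then $o(\rho_n^2)$, and the bias in (14) is $O(M_n/\log n)=O(\rho_n)$. ∎
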